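\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem~\ref{thm:main} (restated, with constants)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TOP}{\mathrm{TOP}_\rho}
\newcommand{\Reg}{\mathcal{R}_T^{\rho,+}}

\title{The Last Pull Suffices: A Short Proof of the IMOSS Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that tunes itself on live requests must divide its traffic between trying new configurations and serving known ones. Abraham, Nguyen and Devatine proposed the bandit policy IMOSS for this task and bounded its expected quantile regret by $O(p_\rho^{-1/\beta}+T^{(1+\beta)/2})$, where the number of arms grows as $t^\beta$ and each proposal is good with probability at least $p_\rho$. We give a short proof of their theorem, for the same policy and the full range of its parameters. Standard analyses of MOSS-type policies must show both that a good arm is not badly underestimated and that the other arms are not badly overestimated. We remove the second task: the index of an arm at its last pull already certifies, on every run, that the arm has collected enough reward. Concentration is then needed for a single arm, and the only result we import is Hoeffding's maximal inequality.
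\end{abstract}

\section{Introduction}

In online hyperparameter optimization, a configuration is evaluated by serving it, and there are far more configurations than requests. \citet{abraham2026} treat this as an infinitely many-armed bandit. Their policy, IMOSS, keeps about $t^\beta$ arms at round $t$, obtains new ones from an oracle that may use the whole history, and chooses among the existing ones with an anytime MOSS index. Their main theorem bounds its regret against the top-$\rho$ quantile of the search space, with no logarithmic factor.

Most of their proof is spent counting pulls of poor arms. It places the index between two envelopes, sorts the arms by gap, and charges each pull to underestimation or overestimation events at a sequence of thresholds. It then estimates four sums, one of them through a lemma of \citet{degenne2016}, and converts the gap-dependent result into a gap-free one.

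We work with the rewards that the arms actually return, so no pulls need to be counted. Suppose that an arm with $n$ observations is selected with index at least $L$. Its index is its average reward plus a bonus, so its total reward is at least $nL$ minus $n$ times the bonus. For MOSS with $K$ arms, that product is $O(\sqrt{T/K})$ \emph{whatever the value of $n$}. Applying this at the last pull of each arm loses $O(\sqrt{KT})$ in total. A poor arm may be served for a long time because it was lucky, but then the learner has received the lucky rewards. It remains only to show that one good arm keeps the winning index high. This note makes two contributions.
\begin{itemize}
\item We replace the overestimation half of the MOSS analysis by a deterministic inequality (Lemma~\ref{lem:last}), which holds regardless of how the arms were proposed.
\item We deduce the theorem of \cite{abraham2026} with explicit constants. The proof uses no gaps, no threshold between small and large gaps, and no deviation bound for any arm but one.
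\end{itemize}

\section{Related Work}

The proof combines one ingredient from the analysis of MOSS with one from bandit model selection.

\paragraph{Infinitely many arms.}
The model goes back to \citet{berry1997}. \citet{wang2008} let the arm set grow polynomially in time, and \citet{chaudhuri2018} bound quantile regret by restarting MOSS on larger and larger pools. The IMOSS policy and the theorem proved here are due to \citet{abraham2026}, and we know of no proof other than theirs. We keep their choice of the first good arm as a reference, and their estimate of the time needed to find it.

\paragraph{Analyses of MOSS.}
MOSS was introduced by \citet{audibert2009} and made anytime by \citet{degenne2016}. The simplest analyses we know, both for a fixed arm set, are those of \citet[Chapter~9]{lattimore2020} and \citet{garivier2022}. The first considers the lowest index that the best arm can display, and then bounds the expected number of pulls of each arm with a large gap. The second, with a decomposition also found in \citet{bubeck2013}, bounds the expected underestimation of the best arm at each round. It then sums, over all arms and sample sizes, the expected overestimation in excess of $\sqrt{K/T}$. The same division into two halves appears in the recent extension of MOSS bonuses to reinforcement learning~\cite{zamir2026}. We retain the first half: the lowest index is taken from \cite{lattimore2020}, and the proof of Lemma~\ref{lem:floor} is the standard peeling argument of \cite{audibert2009}, in the integrated form of \cite{garivier2022}. Our saving over these proofs is that the second half disappears.

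\paragraph{Regret balancing.}
Examining the last pull of an arm is a familiar step in UCB analyses, where it is usually combined with a confidence interval for that arm. The closest precedent for our use of it is the proof of Theorem~2.1 of \citet{abbasi2020}. They bound the \emph{realized} regret of each base learner at the last round in which it is played, for an algorithm designed to equalize empirical regrets, on an event where its target value is optimistic. Lemma~\ref{lem:last} shows that the MOSS index supports the same accounting, against a rising random target that need not be optimistic. We have not seen this argument applied to MOSS.

\section{Online Hyperparameter Optimization}
\label{sec:problem}

We use the setting of \cite{abraham2026}. Each configuration $x$ in a space $\mathcal X$ has a reward distribution on $[0,1]$ with mean $\mu_x$. At round $t$ the learner serves some $x_t$ and receives a fresh draw $r_t$ from its distribution. Writing $\mathcal F_t$ for the history through round $t$, we thus have
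\begin{equation}
\label{eq:mean}
\E[r_t\mid \mathcal F_{t-1},x_t]=\mu_{x_t}.
\end{equation}
Fix a baseline distribution $P_0$ on $\mathcal X$ and $\rho\in(0,1)$. The target $\mu_\rho\in[0,1]$ is the top-$\rho$ quantile of $\mu_x$ under $P_0$. We call a configuration \emph{good} if it belongs to $\TOP=\{x:\mu_x\ge\mu_\rho\}$, and \emph{poor} otherwise. With $u_+=\max(u,0)$, the cumulative $\rho$-regret is
\[
\Reg=\sum_{t=1}^T(\mu_\rho-\mu_{x_t})_+ .
\]

\section{The Policy and Its Guarantee}

\subsection{IMOSS}

The policy has parameters $\alpha>0$ and $\beta\in(0,1)$, and an integer warm-up size $N_s\ge0$. Put $c=(1+\alpha)/2$ and $\log_+u=(\log u)_+$, and define the bonus
\[
b(h,n)=\sqrt{\frac{c\,\log_+(h/n)}{n}},\qquad h>0,\ n\ge1.
\]
Let $K_t$ be the number of active arms after round $t$, with $K_0=0$, and let $\hat\mu_{x,n}$ be the average of the first $n$ rewards of arm $x$. There are two kinds of round.
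\begin{itemize}
\item \emph{Expansion.} If $K_{t-1}<\max(N_s,t^\beta)$, a new arm is admitted and pulled. It is drawn from $P_0$ if $K_{t-1}<N_s$, and is proposed by the oracle otherwise.
\item \emph{Exploitation.} In any other round, the policy pulls an active arm maximizing the index
\[
\mathcal B_t(x)=\hat\mu_{x,n}+b(t/K_t,n),
\]
where $n$ is the number of pulls of $x$ before round $t$. Ties are broken arbitrarily.
\end{itemize}
As in the analysis of \cite{abraham2026}, every expansion enlarges the active set. If a configuration is proposed twice, its copies are separate arms with separate statistics. The expansion rounds are therefore deterministic, and
\begin{equation}
\label{eq:growth}
t^\beta\le K_t\le\kappa\,t^\beta\quad\text{for all }t\ge1,\qquad\text{where }\kappa=\max(N_s,2).
\end{equation}
The lower bound follows by induction from $t^\beta\le(t-1)^\beta+1$. The upper bound holds because the admission rule keeps $K_t\le\max(N_s,t^\beta+1)$.

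\subsection{Theoretical Analysis}

The oracle may depend on the past in any way, provided that each proposal has a fixed chance of being good.

\begin{theorem}[{\citet[Theorem~1]{abraham2026}}]
\label{thm:main}
Suppose that $\Prob(x_t\in\TOP\mid\mathcal F_{t-1})\ge p_\rho>0$ at every round $t$ in which the oracle is called. Then IMOSS satisfies
\[
\E\big[\Reg\big]=O\big(p_\rho^{-1/\beta}+T^{(1+\beta)/2}\big),
\]
with an implied constant that depends only on $\alpha$, $\beta$ and $N_s$.
\end{theorem}

The complete proof, with explicit constants, is in Appendix~\ref{sec:proof}. Appendix~\ref{sec:variants} records some variants, which are not needed for the theorem.

\section{Conclusion}

The regret bound of IMOSS rests on two properties of its bonus. The bonus is large enough that the index of a good arm stays, in expectation, almost above its mean. It is also small enough that an arm can win the comparison only if it has already collected nearly the reward its index promises. The second property is deterministic, which is why a growing and adaptively chosen arm set adds so little to the proof.

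\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2026)]{abraham2026}
L.~Abraham, T.-A.~Nguyen, and N.~Devatine.
Bandits in prod: Hyperparameter optimization at inference time.
arXiv:2609.01335, 2026.

\bibitem[Degenne and Perchet(2016)]{degenne2016}
R.~Degenne and V.~Perchet.
Anytime optimal algorithms in stochastic multi-armed bandits.
In \emph{ICML}, 2016.

\bibitem[Berry et~al.(1997)]{berry1997}
D.~A. Berry, R.~W. Chen, A.~Zame, D.~C. Heath, and L.~A. Shepp.
Bandit problems with infinitely many arms.
\emph{Annals of Statistics}, 25(5):2103--2116, 1997.

\bibitem[Wang et~al.(2008)]{wang2008}
Y.~Wang, J.-Y. Audibert, and R.~Munos.
Algorithms for infinitely many-armed bandits.
In \emph{NIPS}, 2008.

\bibitem[Roy Chaudhuri and Kalyanakrishnan(2018)]{chaudhuri2018}
A.~Roy Chaudhuri and S.~Kalyanakrishnan.
Quantile-regret minimisation in infinitely many-armed bandits.
In \emph{UAI}, 2018.

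\bibitem[Audibert and Bubeck(2009)]{audibert2009}
J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{COLT}, 2009.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Garivier et~al.(2022)]{garivier2022}
A.~Garivier, H.~Hadiji, P.~M\'enard, and G.~Stoltz.
KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1805.05071.

\bibitem[Bubeck and Liu(2013)]{bubeck2013}
S.~Bubeck and C.-Y. Liu.
Prior-free and prior-dependent regret bounds for Thompson sampling.
In \emph{NIPS}, 2013.

\bibitem[Zamir et~al.(2026)]{zamir2026}
G.~Zamir, V.~Boone, M.~Zurek, and Y.~Chen.
Closing the log gap: Minimax-optimal regret for episodic RL.
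arXiv:2610.40165, 2026.

\bibitem[Abbasi-Yadkori et~al.(2020)]{abbasi2020}
Y.~Abbasi-Yadkori, A.~Pacchiano, and M.~Phan.
Regret balancing for bandit and RL model selection.
arXiv:2006.05491, 2020.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\end{thebibliography}

\clearpage
\appendix
\centerline{\large\bfseries Appendix}

\section{Theoretical Analysis}
\label{sec:proof}

The argument is built around a nondecreasing floor $L_t$ under the winning index. Lemma~\ref{lem:last} shows that every arm earns almost as much as any such floor. Lemma~\ref{lem:floor} shows that a single arm supplies a floor close to its mean. The theorem follows by taking that arm to be the first good one.

\begin{lemma}[Last pull]
\label{lem:last}
Fix a run of IMOSS and numbers $L_1\le\dots\le L_T\le1$ such that $\mathcal B_t(x_t)\ge L_t$ at every exploitation round $t\le T$. Then every arm $x$ admitted by round $T$ satisfies
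\[
\sum_{t\le T:\ x_t=x}(L_t-r_t)\le1+\sqrt{c\,T^{1-\beta}}.
\]
\end{lemma}

\begin{proof}
Let $s\le T$ be the last round in which $x$ is pulled, and let $n$ be the number of its earlier pulls. Round $s$ contributes at most $1$. If $n\ge1$, then $s$ is an exploitation round, and the earlier pulls contribute at most
\[
n\,(L_s-\hat\mu_{x,n})\le n\,b(s/K_s,n)\le\sqrt{c\,s/K_s}\le\sqrt{c\,T^{1-\beta}}.
\]
The three inequalities use $\mathcal B_s(x)\ge L_s$, then $\log_+u\le u$, then \eqref{eq:growth}.
\end{proof}

For the next lemma, let $Y_1,Y_2,\dots$ be i.i.d.\ in $[0,1]$ with mean $\mu$. Write $\hat\mu_n$ for the average of the first $n$ terms, and put $S_n=n(\mu-\hat\mu_n)$ and $S_0=0$. Hoeffding's maximal inequality~\cite[Section~2]{hoeffding1963} states that
\begin{equation}
\label{eq:hoeffding}
\Prob\Big(\max_{0\le n\le m}S_n\ge u\Big)\le e^{-2u^2/m}\qquad\text{for all }u,m>0.
\end{equation}
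It is usually stated for integer $m$, and rounding $m$ down gives the general case.

\begin{lemma}[Lowest index of one arm]
\label{lem:floor}
The function $L(h)=\inf_{n\ge1}\{\hat\mu_n+b(h,n)\}$ is nondecreasing, takes values in $[0,1]$, and satisfies, for every $h>0$,
\[
\E\big[(\mu-L(h))_+\big]\le\frac{C_\alpha}{\sqrt h},
\qquad\text{where }
C_\alpha=\sqrt{\frac\pi2}\left(\frac1{1-2^{-\alpha/2}}+1+\sqrt2\right).
\]
\end{lemma}

\begin{proof}
The first two claims hold because $b(h,n)$ is nonnegative, is nondecreasing in $h$, and vanishes for $n\ge h$. For $j\in\mathbb Z$, put
\[
m_j=2^{-j}h,\qquad a_j=\sqrt{\tfrac12\,c\,m_j\log_+(2^j)},\qquad M_j=\max_{0\le n\le m_j}S_n .
\]
Every $n\ge1$ lies in some interval $(m_j/2,m_j]$. There $n\,b(h,n)\ge a_j$, and hence
\[
\mu-\hat\mu_n-b(h,n)=\frac{S_n-n\,b(h,n)}{n}\le\frac2{m_j}(M_j-a_j)_+ .
\]
By \eqref{eq:hoeffding} and $(a_j+u)^2\ge a_j^2+u^2$,
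\[
\E\big[(M_j-a_j)_+\big]\le e^{-2a_j^2/m_j}\int_0^\infty e^{-2u^2/m_j}\,du=2^{-cj_+}\sqrt{\pi m_j/8}.
\]
Bounding the supremum over $j$ by the sum, and using $c=(1+\alpha)/2$, we get
\[
\E\big[(\mu-L(h))_+\big]\le\sqrt{\frac{\pi}{2h}}\,\sum_{j\in\mathbb Z}2^{j/2-cj_+}=\frac{C_\alpha}{\sqrt h}.\qedhere
\]
\end{proof}

\begin{restated}
If $\Prob(x_t\in\TOP\mid\mathcal F_{t-1})\ge p_\rho>0$ at every oracle call, then for all $T\ge1$,
\[
\E\big[\Reg\big]\le e^{p_\rho N_s}\,\Gamma(1+1/\beta)\,p_\rho^{-1/\beta}
+\Big(\kappa(1+\sqrt c)+2C_\alpha\sqrt\kappa\Big)T^{(1+\beta)/2}.
\]
\end{restated}

Since $e^{p_\rho N_s}\le e^{N_s}$, this gives Theorem~\ref{thm:main}.

\begin{proof}
Let the policy run forever. We generate the rewards by drawing an infinite i.i.d.\ sequence for each arm when it is admitted, and revealing one term at each pull. This does not change the law of the run.

\medskip\noindent\textbf{Discovery.}
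Let $\tau$ be the round in which the first good arm, $g$, is admitted. By \eqref{eq:growth}, the first $t$ rounds contain at least $t^\beta-N_s$ oracle calls, at deterministic times. Given the past, each call fails to be good with probability at most $1-p_\rho\le e^{-p_\rho}$. Therefore
\begin{equation}
\label{eq:discovery}
\Prob(\tau>t)\le e^{p_\rho N_s}e^{-p_\rho t^\beta},
\end{equation}
and $\tau$ is almost surely finite.

\medskip\noindent\textbf{The floor.}
The arm $g$ is identified before its reward sequence is drawn. Given its configuration, that sequence is thus i.i.d.\ with mean $\mu_g\ge\mu_\rho$. Let $L(\cdot)$ be the function that Lemma~\ref{lem:floor} associates with it, and set
\[
L_t=\mathbf 1\{t\ge\tau\}\,L(t^{1-\beta}/\kappa).
\]
This sequence is nondecreasing and lies in $[0,1]$. At an exploitation round $t<\tau$, we have $\mathcal B_t(x_t)\ge0=L_t$. At an exploitation round $t\ge\tau$, the arm $g$ is active and has been pulled, so by \eqref{eq:growth},
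\[
\mathcal B_t(x_t)\ge\mathcal B_t(g)\ge L(t/K_t)\ge L_t .
\]
Lemma~\ref{lem:last} therefore applies. It concerns a fixed run, so the dependence of $L_t$ on unrevealed rewards is harmless. Moreover, Lemma~\ref{lem:floor} and $\mu_\rho\le\min(1,\mu_g)$ give
\begin{equation}
\label{eq:floor}
\E\big[(\mu_\rho-L_t)_+\big]\le\Prob(\tau>t)+C_\alpha\sqrt\kappa\;t^{-(1-\beta)/2}.
\end{equation}

\medskip\noindent\textbf{Total cost.}
Let $I_t=\mathbf 1\{x_t\notin\TOP\}$. Since $I_t$ is determined by $x_t$, equation~\eqref{eq:mean} lets us replace means by rewards:
\[
\E\big[\Reg\big]=\E\sum_{t=1}^TI_t\,(\mu_\rho-r_t)
\le\E\sum_{t=1}^TI_t\,(L_t-r_t)+\sum_{t=1}^T\E\big[(\mu_\rho-L_t)_+\big].
\]
The first sum on the right runs over all pulls of the poor arms. There are at most $K_T$ such arms, so Lemma~\ref{lem:last} bounds it by
\[
K_T\big(1+\sqrt{c\,T^{1-\beta}}\big)\le\kappa(1+\sqrt c)\,T^{(1+\beta)/2}.
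\]
For the second sum, insert \eqref{eq:floor} and \eqref{eq:discovery}, and use
\[
\sum_{t\ge1}e^{-p_\rho t^\beta}\le\int_0^\infty e^{-p_\rho u^\beta}du=\Gamma(1+1/\beta)\,p_\rho^{-1/\beta},
\qquad
\sum_{t=1}^Tt^{-(1-\beta)/2}\le2\,T^{(1+\beta)/2}.
\]
Adding the two bounds proves the theorem.
\end{proof}

\section{Variants}
\label{sec:variants}

\paragraph{Other schedules.}
The proof covers every deterministic schedule with $\eta t^\beta\le K_t\le\kappa t^\beta$ for constants $\eta,\kappa>0$, such as $K_t=\lfloor t^\beta\rfloor$. It suffices to replace $T^{1-\beta}$ by $T^{1-\beta}/\eta$ in Lemma~\ref{lem:last}, and $t^\beta$ by $\eta t^\beta$ in \eqref{eq:discovery}. If the warm-up is run before the clock starts, we give its rounds the floor $0$, which adds at most $N_s$ to the bound. If the warm-up draws are also good with probability at least $p_\rho$, the factor $e^{p_\rho N_s}$ can be dropped.

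\paragraph{Smaller bonuses.}
Positivity of $\alpha$ was used only to sum the series in Lemma~\ref{lem:floor}. With intervals $(m_j/q,m_j]$, where $m_j=q^{-j}h$ and $a_j^2=(c\,m_j/q)\log_+(q^j)$, the same calculation gives the constant
\[
q\sqrt{\pi/8}\,\sum_{j\in\mathbb Z}q^{\,j/2-(1+\alpha)j_+/q}.
\]
This is finite whenever $1<q<2(1+\alpha)$. Theorem~\ref{thm:main} therefore holds for every $\alpha>-1/2$, including $\alpha=0$.

\paragraph{A fixed arm set.}
Consider anytime MOSS on $K$ arms, each pulled once at the start. Take $g$ to be an optimal arm, use $\mu_g$ as the target, and set $L_t=L(t/K)$. The proof of Lemma~\ref{lem:last} gives $1+\sqrt{cT/K}$ per arm, and Lemma~\ref{lem:floor} gives $C_\alpha\sqrt{K/t}$ at round $t$. The expected regret is thus at most $K+(\sqrt c+2C_\alpha)\sqrt{KT}$, which recovers the minimax rate of \cite{audibert2009,degenne2016}.

\end{document}
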